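# Order Barriers for Variational Approximations of Weakly Coupled Continuous-Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for continuous-time Bayesian networks (CTBNs) replaces an exponentially large master equation by a small system of differential equations. The star approximation of Linzner and Koeppl uses one state variable per binary node and is accurate to first order in the coupling strength $\varepsilon$. We determine how many variables each higher order costs. Let $d_s$ count the single nodes and the larger node sets that can be covered by a connected collection of at most $s$ interactions. We consider binary CTBNs with Gaussian observation noise, under a non-degeneracy condition that holds for Glauber dynamics on every graph. For a suitable number of observations, every time-local variational principle with fewer than $d_s$ state variables, whose maximizer depends continuously on the data, has worst-case log-evidence error $\Omega(\varepsilon^{2s})$ as $\varepsilon\to0$. Conversely, a cumulant closure with exactly $d_s$ variables has error $O(N\varepsilon^{2s+2})$ on $N$ nodes, for bounded degree, bounded data and fixed observation times. In this class, the order of the star approximation cannot be improved with fewer than $d_1$ variables, a number that can be exponential in the in-degree.

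## 1 Introduction

Learning a network of interacting components from noisy snapshots requires the evidence of the data under many candidate models. For CTBNs [1], the standard exact computation propagates one number per joint configuration. Scalable methods propagate far fewer numbers, which raises the question of how much accuracy a given number of them can provide.

Mean-field methods [2, 3] track single-node marginals. So does the star approximation of Linzner and Koeppl [4], which discards terms of order $\varepsilon^2$ and leads to $N$ forward and $N$ backward ordinary differential equations (ODEs). Its authors name higher-order approximations as a goal for future work. Richer descriptions use larger clusters [5, 6], moments [7, 8] or memory kernels [9]. Recently, Migliorini and Smyth [10] optimized over general curves of marginals, including block products, and bounded the variational gap by the squared error of the curve and its derivative. Error bounds are also known for factored filters and smoothers in discrete time [11, 12]. These works construct particular approximations. We know of no earlier result that identifies the dimension required for a given order.

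Here we find this dimension exactly, for non-degenerate binary networks with Gaussian noise and worst-case data. We first prove a lower bound for all time-local variational principles whose maximizers depend continuously on the data. It allows any choice of variables and functional, and it also applies to uniquely solvable forward–backward ODE systems. We then construct a hierarchy that starts at the star approximation and meets the variational bound at every level. Both estimates are uniform in $N$ for bounded degree. Lastly, we show that forward-only filters with the same number of state variables reach exactly half the order.

Several ingredients have a history. Our splicing argument comes from message-space and communication lower bounds [13, 14], and the use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [15]. The Lie algebra in our proof is a version of the estimation algebra of nonlinear filtering, whose truncation in a small parameter was considered by Hazewinkel [16]. We combine it with an accessibility argument from control theory [17]. The hierarchy is a Rayleigh–Ritz closure in the sense of Eyink [7], with an inner optimization of the kind used in [10]. Its doubling of order is the mechanism behind Wigner's $2n+1$ rule. The main new step is to show that observations alone can steer all $d_s$ leading correlations independently, so that none of them can be saved by a better parametrization.

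## 2 Background

### 2.1 Weakly coupled continuous-time Bayesian networks

Let $X(t)\in\{\pm1\}^N$, with $X(0)$ distributed according to the uniform law $\pi$. We write $x^n$ for $x$ with node $n$ flipped, and $x_S=\prod_{n\in S}x_n$. A network has a collection of *interaction sets* $e\subseteq\{1,\dots,N\}$ with $|e|\ge2$. Node $n$ flips at rate

$$
R_n(x)=r_n(x_n)\,f\Big(\varepsilon\sum_{e\ni n}w_{n,e}(x)\Big). \tag{1}
$$

Here $r_n>0$, the function $w_{n,e}$ depends only on the nodes in $e$, and $f$ is real analytic near $0$ with $f(0)=f'(0)=1$. The generator, acting on functions, is denoted by $G$.

Expand the first-order part of the total exit rate as

$$
W(x)=\sum_n r_n(x_n)\sum_{e\ni n}w_{n,e}(x)=\sum_B\hat W(B)\,x_B .
$$

The network is *non-degenerate* if $\hat W(B)\neq0$ whenever $|B|\ge2$ and $B$ lies in an interaction set. Two cases are of particular interest.

- **General intensity matrices.** Take $f(z)=1+z$, and let the interaction sets be the families $\{n\}\cup\mathrm{pa}(n)$ of the nodes that have parents. Generic tables $w$ are non-degenerate.
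- **Glauber dynamics.** The benchmark of [4] has $R_n=\frac a2\big(1+x_n\tanh(\varepsilon\sum_{l\in\mathrm{pa}(n)}x_l)\big)$. This is (1) with $f=1+\tanh$ and the undirected edges as interaction sets. On every edge $\hat W\in\{a/2,a\}$, so the network is non-degenerate.

The *level* $\rho(S)$ of a non-empty node set is $0$ if $|S|=1$. Otherwise it is the smallest number of interaction sets that form a connected hypergraph whose union contains $S$, or $\infty$ if there are no such sets. The distance between nodes $n$ and $m$ is $\rho(\{n,m\})$. We put

$$
\mathcal S_s=\{S\neq\emptyset:\rho(S)\le s\},\qquad d_s=|\mathcal S_s| .
$$

Thus $d_0=N$, and $\mathcal S_s$ is closed under taking non-empty subsets.

A *class* of networks is specified by $f$, by bounds on the size of the interaction sets and on their number at each node, and by finite sets of allowed values for $r$ and $w$. Every single network forms a class. So does Glauber dynamics with fixed $a$ on all graphs of bounded degree.

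### 2.2 Variational energies and their width

We observe $Y^i=X(t^i)+\mathcal N(0,\sigma^2\mathrm{Id})$ at finitely many times in $(0,T)$ and set $h^i=Y^i/\sigma^2$. Up to an explicit term that does not involve the rates, the log-evidence is

$$
\ell_\varepsilon(h)=\ln\mathbb E\exp\sum_i h^i\cdot X(t^i).
$$

A time $t_*$ between two observations divides the data into past and future, $h=(h^-,h^+)$. Let $\mathcal B_\eta(h^\circ)$ be the box $\|h-h^\circ\|_\infty\le\eta$.

**Definition.** A function $F$ has *width at most $d$* on a box $\mathcal B$ if there is a continuous map $z:\mathcal B\to\mathbb R^d$ such that

$$
z(h)=z(k)\quad\Longrightarrow\quad F(h)+F(k)\le F(h^-,k^+)+F(k^-,h^+). \tag{2}
$$

Two kinds of approximation have this property.

**Time-local variational principles.** Let $F(h)$ be the maximum of

$$
L_0(z(0))+L_T(z(T))+\int_0^T L(t,z,\dot z,\tau)\,dt+\sum_iL_i(z(t^i),h^i)
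$$

over absolutely continuous paths $z(t)\in\mathbb R^d$, the *state variables*, and over auxiliary functions $\tau(t)$ of any dimension. Constraints on $(z,\dot z,\tau)$ may be imposed pointwise in time. Suppose that maximizers can be chosen with $z(t_*)$ continuous in $h$. If the maximizers for $h$ and $k$ meet at $t_*$, exchanging their futures gives admissible paths for the two mixed data sets, with the same total value. This proves (2).

**Forward–backward systems.** Let $z(t)\in\mathbb R^d$ solve $d$ ODEs, with separate boundary conditions at $0$ and $T$ and with jump conditions at $t^i$ that involve $h^i$. Suppose that the solution is unique within a fixed tube and continuous in $h$. Let $F$ be an additive functional of the solution, as above. Spliced solutions solve the mixed problems, so (2) holds with equality.

In both cases all functions may depend arbitrarily on the network and on $\varepsilon$. Some regularity of $z$ is necessary, since otherwise one real number could encode the whole data set.

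## 3 Order barriers for CTBNs

Our first result bounds the accuracy of every function of small width.

**Theorem 1.** *Fix a class, an integer $s\ge1$ and a spacing $\delta>0$. There is an integer $I$ such that the following holds for the observation times $t^i=(i-\frac12)\delta$, $1\le i\le 2I$, with $T=2I\delta$ and $t_*=I\delta$. Every non-degenerate network in the class has a data set $h^\circ$, with $\|h^\circ\|_\infty\le1$, such that for all $\eta\in(0,1]$, all $|\varepsilon|\le\varepsilon_0$ and all $F$ of width at most $d<d_s$ on $\mathcal B_\eta(h^\circ)$,*

$$
\sup_{h\in\mathcal B_\eta(h^\circ)}|F(h)-\ell_\varepsilon(h)|\;\ge\;c\,(d_s-d)\,\varepsilon^{2s}-CN|\varepsilon|^{2s+1}. \tag{3}
$$

*The positive constants $c,C,\varepsilon_0$ depend only on the class, $s$, $\delta$ and $\eta$.*

On a fixed network, one missing variable therefore forces an error $\Omega(\varepsilon^{2s})$. If a fixed fraction of the variables is missing, the error is $\Omega(N\varepsilon^{2s})$ for a range of couplings that does not shrink with $N$. The number of observation times is also independent of $N$.

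The reason is that the past data can move each of $d_s$ coefficients of the logarithmic forward message independently, by an amount of order $\varepsilon^s$. The future data can do the same to the backward message. The evidence contains the product of the two displacements, and a function of smaller width must miss this product in some direction. Appendices A.2 and A.3 give the proof.

## 4 Cluster variational approximations of optimal order

### 4.1 CTBN dynamics under cumulant closure

Fix $s\ge0$. Our state variables are the moments $\mu=(\mu_S)_{S\in\mathcal S_s}$. They determine the joint cumulants $\kappa_S$ of $(x_n)_{n\in S}$ for $S\in\mathcal S_s$. Set $\kappa_S=0$ for all other $S$, and let $q_\mu$ be the signed measure of mass one with moments

$$
\sum_xq_\mu(x)\,x_B=\sum_{\text{partitions }\mathcal P\text{ of }B}\ \prod_{S\in\mathcal P}\kappa_S .
$$

Its marginal $q_{\mu,B}$ on $B$ depends only on the $\mu_S$ with $S\subseteq B$. Marginals of bounded size are positive near a positive product distribution.

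For multipliers $\lambda=(\lambda_S)_{S\in\mathcal S_s}$ put $\phi_\lambda(x)=\sum_S\lambda_Sx_S$. We define a Hamiltonian and a Kikuchi approximation of the initial relative entropy:

$$
H(\mu,\lambda)=\sum_n\sum_xq_\mu(x)R_n(x)\big(e^{\phi_\lambda(x^n)-\phi_\lambda(x)}-1\big),
$$

$$
K(\mu)=\sum_{A\in\mathcal S_{2s+1}}K_A(\mu),\qquad K_A(\mu)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}D_{KL}(q_{\mu,B}\,\|\,\pi_B).
$$

Both are sums of $O(N)$ terms. Each term involves boundedly many variables, and each variable occurs in boundedly many terms. Regarding $h^i$ as a vector supported on the singletons, we define the action

$$
\mathcal A[\mu,\lambda]=-K(\mu(0))+\int_0^T\big(H(\mu,\lambda)-\lambda\cdot\dot\mu\big)\,dt+\sum_ih^i\cdot\mu(t^i). \tag{4}
$$

Its stationarity conditions are

$$
\begin{gathered}
\dot\mu=\partial_\lambda H,\qquad \dot\lambda=-\partial_\mu H,\\
\lambda(0)=\nabla K(\mu(0)),\qquad\lambda(t^i-)=\lambda(t^i+)+h^i,\qquad\lambda(T)=0 .
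\end{gathered} \tag{5}
$$

For fixed $s$ and class, evaluating the right-hand sides takes $O(N)$ operations.

For $s=0$ this is the star approximation. Indeed, maximizing the Lagrangian of [4] over its fluxes $\tau_n^u$ gives the integrand of (4), with $q_\mu$ a product measure. We make one adjustment. For noisy data, [4] fixes the initial marginals at $\frac12$. We optimize them and include their relative entropy, which is in general needed for exactness at $\varepsilon=0$.

**Theorem 2.** *Fix a class, $s\ge0$, the horizon and observation times, and a bound on $\|h\|_\infty$. There are positive constants $C,\varepsilon_0,\eta_0$, independent of the network in the class, such that the following holds for $|\varepsilon|\le\varepsilon_0$. System (5) has a unique solution near the solution given by the uncoupled posterior. Its action $F_s(h)$ satisfies*

$$
|F_s(h)-\ell_\varepsilon(h)|\le CN\varepsilon^{2s+2}. \tag{6}
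$$

*On each box of radius $\eta_0$ within the data bound, $F_s$ is the maximum of $\inf_\lambda\mathcal A[\mu,\lambda]$ over a fixed tube of paths $\mu$, and it has width at most $d_s$.*

The proof is in Appendices A.4 and A.5. Combining this theorem with Theorem 1 at level $s+1$ determines the optimal order.

**Corollary.** *Fix a non-degenerate network and let $d_s\le d<d_{s+1}$. Take the observation times and a sufficiently small box from Theorem 1 at level $s+1$. The least worst-case error among approximations of width at most $d$ on this box is $\Theta(\varepsilon^{2s+2})$ as $\varepsilon\to0$.*

### 4.2 Comparison with filters

A *filter of dimension $d$* is an approximation of the form $F(h)=F^-(h^-)+F^+(z(h^-),h^+)$, with $z$ continuous and $\mathbb R^d$-valued. It carries $d$ numbers forward in time, together with an accumulated log-normalizer.

**Theorem 3.** *In the setting of the corollary, the least worst-case error among filters of dimension $d$ is $\Theta(|\varepsilon|^{s+1})$.*

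The proof is in Appendix A.6. For a given number of state variables, the backward equations thus double the attainable order.

## 5 Results and discussion

Table 1 evaluates the thresholds in three settings.

| Network | Error $O(\varepsilon^2)$ achieved with | Error $o(\varepsilon^2)$ needs, and $O(\varepsilon^4)$ is achieved with |
|---|---|---|
| Glauber dynamics on a ring | $N$ | $2N$ |
| Glauber dynamics with $m$ undirected edges | $N$ | $N+m$ |
| Generic tables, $k$ parents per node, any two families sharing at most one node | $N$ | $(2^{k+1}-k-1)N$ |

*Table 1: Numbers of variational state variables. In the last row, each family contributes its $2^{k+1}-k-2$ subsets of size at least two.*

With four parents per node in the last setting, $27N-1$ state variables give no better order than the $N$ variables of the star approximation. One further variable gains two orders.

On a ring, which is one of the benchmarks of [4], there are $2^{j-1}N$ sets of level $j$ for $1\le j<N/2$. Such a set consists of the endpoints of an arc with $j$ edges and any subset of its interior. Hence $d_s=2^sN$ for $s<N/2$, and each gain of two orders costs exactly a doubling of the state.

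The results have several limits.

- They concern worst-case data and weak coupling. We do not track how the constants depend on $s$, the degree or the horizon.
- They bound the number of dynamical variables, not running time. Sampling methods, memory kernels and amortized inference networks need not have small width.
- The count is exact for variational state variables. For general forward–backward systems, Theorem 1 requires $d_s$ ODEs while (5) uses $2d_s$, so a factor of two remains open.
- We do not claim that $F_s$ is a lower bound on the evidence.

## 6 Conclusion

For non-degenerate binary CTBNs, we have determined the best order in the coupling that a time-local variational principle with continuous maximizers can reach with a given number of state variables. This order is even, and it increases exactly at the combinatorial thresholds $d_s$. The star approximation has optimal order below $d_1$, and cumulant closure attains every later threshold with equations of size linear in $N$. It would be interesting to find the corresponding thresholds for the average error under data drawn from the model.

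# Supplementary Material

## A Derivations

Constants $c,C$ are positive, may change between lines and are uniform over the class. The symbol $O(\cdot)$ refers to $\varepsilon\to0$ on a fixed network. We write $|\cdot|$ for the Euclidean norm.

### A.1 Weak-coupling estimates

Let $\alpha_t$ and $\beta_t$ be the exact forward and backward messages, with observation factors $e^{h^i\cdot x}$. Then $e^{\ell_\varepsilon}=\sum_x\alpha_t(x)\beta_t(x)$, and the posterior marginal is $q_t^*\propto\alpha_t\beta_t$.

**Lemma 1.** *The coefficients of $x_S$ in $\ln\alpha_t$ and $\ln\beta_t$, the cumulant $\kappa_S$ of $q^*_t$, and their piecewise time derivatives are $O(\varepsilon^{\rho(S)})$, uniformly in $t$. They vanish if $\rho(S)=\infty$. Their Taylor coefficients up to order $s$ depend only on the network and the data within distance $s$ of $S$.*

*Proof.* Give each interaction set its own coupling $\varepsilon_e$. All the quantities are analytic in these couplings near zero. If only a subcollection is switched on, the messages and the posterior factorize over its connected components. The quantity attached to $S$ then vanishes unless $S$ lies in one component, and in that case it depends on that component alone. Hence the couplings in any non-constant Taylor monomial form a connected collection covering $S$. The constant term vanishes if $|S|\ge2$. ∎

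**Lemma 2.** *Fix the observation times and a bound on real data $h^\circ$. Then $\ell_\varepsilon(h)$ extends holomorphically to complex $|\varepsilon|<c$, $\|h-h^\circ\|_\infty<c$, and $|\ell_\varepsilon(h)|\le CN$ there.*

*Proof.* We use the following form of the Kotecký–Preiss theorem [18]. Let polymers be the connected vertex sets of an $N$-vertex graph of bounded degree, compatible when disjoint and non-adjacent. Suppose that their weights have modulus at most $c_0^{|B|}$, where $c_0$ is small enough in terms of the degree. Then the polymer partition function has a logarithm that is holomorphic in the weights and has modulus at most $N$.

At $\varepsilon=0$ the evidence is a product of single-node factors. These are bounded and have real part at least $c$ when $\operatorname{Im}h$ is small. Thus $|\ell_0|\le CN$. The uncoupled posterior is a product $\nu$ of complex path measures of mass one, each with bounded density relative to its prior.

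By the likelihood formula for jump processes, $e^{\ell_\varepsilon-\ell_0}=\int\prod_nL_n\,d\nu$, where

$$
L_n=e^{-\int_0^T(R_n-r_n)dt}\prod_{\text{jumps of }n}\frac{R_n}{r_n},\qquad |L_n-1|\le e^{C|\varepsilon|(1+k_n)}-1,
$$

and $k_n$ is the number of jumps of node $n$. Under the uncoupled prior the $k_n$ are independent and have Poisson tails. The factor $L_n$ involves only nodes within distance one of $n$. Therefore

$$
\Big|\int\prod_{n\in B}(L_n-1)\,d\nu\Big|\le(C|\varepsilon|)^{|B|}.
$$

This integral factorizes over the components of $B$ in the graph joining nodes at distance at most two. Expanding $\prod_n(1+(L_n-1))$ gives a polymer partition function to which the theorem applies. ∎

**Lemma 3.** *Let $q$ be a product distribution whose means $m_n$ are bounded away from $\pm1$. The matrix $\Gamma=(\operatorname{Cov}_q(x_S,x_{S'}))_{S,S'\in\mathcal S_s}$ has bounded absolute row sums, and $c\preceq\Gamma\preceq C$.*

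*Proof.* Entries vanish for disjoint sets, which gives the upper bounds. Write $\sum u_Sx_S=\text{const}+\sum\tilde u_S\prod_{n\in S}(x_n-m_n)$, with both sums over $\mathcal S_s$. The variance is $\sum\tilde u_S^2\prod_{n\in S}(1-m_n^2)\ge c|\tilde u|^2$. The matrix taking $\tilde u$ to $u$ has bounded row and column sums, so $|u|\le C|\tilde u|$. ∎

Lemma 3 applies to the uncoupled posterior marginals for bounded data, since the prior marginals are bounded below and the single-node likelihood ratios are bounded.

We also use a quantitative **implicit function theorem**. Let $\Phi(p,v)$ be a holomorphic map between Banach spaces, bounded by $C$ on a ball of radius $c$, with $\Phi(0,0)=0$ and $\|\partial_v\Phi(0,0)^{-1}\|\le C$. By Cauchy's estimates, $v\mapsto v-\partial_v\Phi(0,0)^{-1}\Phi(p,v)$ is a contraction on smaller balls whose radii depend only on $c$ and $C$. On these balls there is a unique zero $v(p)$, it is holomorphic in $p$, and

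$$
\|v-v(p)\|\le2C\,\|\Phi(p,v)\| . \tag{7}
$$

In our applications $v(p)$ is real for real $p$.

### A.2 Steering the messages

Let $Z_n$ be multiplication by $x_n$, let $M$ be $G^{\top}$ or $G$, and put $P=e^{\delta M/2}$. For the times of Theorem 1, either message at $t_*$ is a constant multiple of

$$
g_I(h)\mathbf 1,\qquad g_I(h)=(Pe^{h^I\cdot Z}P)\cdots(Pe^{h^1\cdot Z}P).
$$

In this subsection $h$ denotes the relevant half of the data, in reverse order for the backward message.

**Lemma 4.** *There is an $I$, depending only on the class, $s$ and $\delta$, with the following property. For every non-degenerate network in the class there are data $h^\circ$ with $\|h^\circ\|_\infty\le1$, and directions $a_S$ in data space for $S\in\mathcal S_s$, such that*

$$
\partial_{a_S}\ln\big(g_I(h)\mathbf 1\big)(x)\Big|_{h=h^\circ}=\varepsilon^{\rho(S)}x_S+O(\varepsilon^{\rho(S)+1}). \tag{8}
$$

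*Each $a_S$ has entries bounded by $C$ and is supported within bounded distance of $S$.*

*Proof.* We work in the finite-dimensional real algebra of $2^N\times2^N$ matrices over $\mathbb R[\varepsilon]/(\varepsilon^{s+1})$. Set

$$
\xi_{i,n}=(\partial g_I/\partial h^i_n)\,g_I^{-1}.
$$

This is $Z_n$ conjugated by the evolution that follows observation $i$. By the argument of Lemma 1, it involves only the network and the data within distance $s$ of $n$.

Fix $S$ of level $j\le s$. Let $V$ be the union of a connected cover of $S$ by $j$ interaction sets, with $V=S$ if $j=0$. Let $U$ consist of the nodes within distance one of $V$. Let $\mathfrak l$ be the smallest Lie algebra that contains $Z_n$ for $n\in U$ and is invariant under $\operatorname{ad}M=[M,\cdot\,]$.

**Step 1. For some $I$ and some $h$ supported on $U$ with $\|h\|_\infty<1$, the span of the $\xi_{i,n}$, $n\in U$, contains $\mathfrak l$.**

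We have $g_I=P^{2I}\tilde g_I$, where

$$
\tilde g_I(h)=e^{h^I\cdot Z^{(I)}}\cdots e^{h^1\cdot Z^{(1)}},\qquad Z^{(i)}_n=e^{-(i-\frac12)\delta\operatorname{ad}M}Z_n .
$$

Regard $\tilde g_I$ as a function of data supported on $U$ in the open unit cube. Choose $I$ and $h$ to maximize the rank of its differential. The rank is constant near $h$, so $\tilde g_I$ maps a small neighborhood onto a submanifold $\Sigma$.

For $i>I$ and $n\in U$, the map $(h',b)\mapsto e^{bZ_n^{(i)}}\tilde g_I(h')$ is a restriction of $\tilde g_i$ and cannot have larger rank. Hence the vector field $g\mapsto Z_n^{(i)}g$ is tangent to $\Sigma$ everywhere. Brackets of tangent fields are tangent. The same therefore holds for the Lie algebra generated by

$$
\mathcal Z=\operatorname{span}\{Z_n^{(i)}:i>I,\ n\in U\}.
$$

The space $\mathcal Z$ is invariant under $e^{-\delta\operatorname{ad}M}$. At $\varepsilon=0$, $M$ is a sum of commuting single-node matrices with real eigenvalues. Since $\operatorname{ad}M$ is block triangular with respect to powers of $\varepsilon$, its spectrum is real. Hermite interpolation of the logarithm then expresses $\operatorname{ad}M$ as a polynomial in $e^{-\delta\operatorname{ad}M}$. Thus $\mathcal Z$ is invariant under $\operatorname{ad}M$, and so it contains $Z_n$ for $n\in U$. The Lie algebra it generates contains $\mathfrak l$. Finally, conjugation by $P^{2I}$ preserves $\mathfrak l$.

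**Step 2. Leading coefficients of $\mathfrak l$.**

For $k\le s$, let $\mathfrak l_k$ be the space of real matrices $\xi$ such that $\mathfrak l$ contains an element $\varepsilon^k\xi+O(\varepsilon^{k+1})$. Then $[\mathfrak l_k,\mathfrak l_{k'}]\subseteq\mathfrak l_{k+k'}$ whenever $k+k'\le s$. For a node set $B$, let $\mathfrak g_B=\bigotimes_{n\in B}\mathfrak{sl}_2(\mathbb R)$, acting as the identity on the other nodes. We claim that

$$
\mathfrak g_V\subseteq\mathfrak l_j . \tag{9}
$$

Write $M=D+\sum_n(M_n^++M_n^-)$, where $D=-\sum_nR_n$ is diagonal. Here $M_n^\pm$ is the raising or lowering matrix $\sigma_n^\pm$ of node $n$, times a diagonal function of its neighbors. We have

$$
[Z_n,M]=2(M_n^+-M_n^-),\qquad[Z_n,[Z_n,M]]=4(M_n^++M_n^-).
$$

So $M_n^\pm\in\mathfrak l$ for $n\in U$. At $\varepsilon=0$ these are positive multiples of $\sigma_n^\pm$, whence $\mathfrak g_{\{n\}}\subseteq\mathfrak l_0$. This proves (9) for $j=0$.

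Let $j\ge1$ and $n\in V$. For $m\notin U$, the matrices $M_m^\pm$ commute with $M_n^+$. Consequently

$$
[D,M_n^+]=[M,M_n^+]-\sum_{m\in U}[M_m^++M_m^-,M_n^+]\in\mathfrak l .
$$

This commutator equals $M_n^+\,(D|_{x_n=1}-D|_{x_n=-1})$, and $D=-\sum_mr_m(x_m)-\varepsilon W+O(\varepsilon^2)$. Subtracting a constant multiple of $M_n^+$ shows that

$$
\sum_{B\ni n}\hat W(B)\,\sigma_n^+\prod_{m\in B\setminus\{n\}}Z_m\ \in\ \mathfrak l_1 .
$$

Each non-zero summand has $B\subseteq U$ and lies in $\mathfrak g_B$. The spaces $\mathfrak g_B$, $B\subseteq U$, are pairwise non-isomorphic irreducible modules for $\bigoplus_{m\in U}\mathfrak g_{\{m\}}$, and $\mathfrak l_1$ is invariant under this algebra. By non-degeneracy, $\mathfrak g_B\subseteq\mathfrak l_1$ whenever $B\subseteq V$ has at least two nodes and lies in an interaction set.

Order the cover as $e_1,\dots,e_j$ so that each later set meets the union of its predecessors. By minimality, each adds a new node. Let $B_1=e_1$. For $k>1$, let $B_k$ consist of the new nodes of $e_k$ and one of its old nodes. Since $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, the brackets $[\mathfrak g_B,\mathfrak g_{B'}]$ span $\mathfrak g_{B\cup B'}$ whenever $|B\cap B'|=1$. Bracketing $\mathfrak g_{B_1},\dots,\mathfrak g_{B_j}$ successively proves (9).

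**Step 3. Combining the sets.**

Steps 1 and 2 provide data on $U$ such that, for every $\xi\in\mathfrak g_V$, some linear combination of the $\xi_{i,n}$ equals $\varepsilon^j\xi+O(\varepsilon^{j+1})$. This property concerns only a bounded neighborhood of $S$. A class has finitely many such neighborhoods up to isomorphism. The number of observations, and the coefficients needed for $\xi$ of norm one, can thus be bounded uniformly.

The property survives if boundedly many further observations, of size at most one, are placed before or after these data. Earlier observations do not affect the $\xi_{i,n}$. Later ones conjugate them by a matrix whose value at $\varepsilon=0$ is a tensor product of bounded single-node matrices with bounded inverses. Conjugation by this value maps $\mathfrak g_V$ onto itself.

Color $\mathcal S_s$ with boundedly many colors so that sets of the same color have their neighborhoods $U$ at distance greater than $s$. Give each color a consecutive block of observation times. In that block, use the chosen data on each of its neighborhoods and zero data elsewhere, padding with zeros to a common length. By locality, sets of the same color do not interfere. This defines $I$ and $h^\circ$.

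At $\varepsilon=0$ the resulting message is a positive product vector $v=\bigotimes_nv_n$. For $n\in S$ take $\zeta_n=Z_n$. For $n\in V\setminus S$ take a bounded traceless matrix $\zeta_n$ with $\zeta_nv_n=v_n$, such as the reflection in the line through $v_n$. Then $\xi=\bigotimes_{n\in V}\zeta_n$ lies in $\mathfrak g_V$, and $(\xi v)(x)=x_Sv(x)$. The coefficients of the corresponding linear combination form a direction $a_S$ that satisfies (8). ∎

### A.3 Proof of Theorem 1

Let $\theta_S(\varepsilon,h)$ be the coefficient of $x_S$ in the logarithm of one of the two messages. For $S\in\mathcal S_s$, let $\Theta_S(\varepsilon,h)$ be its Taylor polynomial of degree $s$ in $\varepsilon$, divided by $\varepsilon^{\rho(S)}$. By Lemma 1, the $\Theta_S$ are local functions of finitely many types. They are holomorphic and uniformly bounded in a fixed complex neighborhood of $(0,h^\circ)$.

By (8), the matrix $J_{S'S}=\partial_{a_S}\Theta_{S'}(0,h^\circ)$ satisfies $J_{S'S}=\mathbf 1[S'=S]$ whenever $\rho(S')\le\rho(S)$. Thus $(\mathrm{Id}-J)^{s+1}=0$. As $J$ has bounded absolute row sums, so does $J^{-1}$.

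We apply the implicit function theorem in the supremum norm to $h=h^\circ+\sum_Sv_Sa_S$. For a small constant $\gamma>0$ and every $u\in[-1,1]^{\mathcal S_s}$, it solves

$$
\Theta_S(\varepsilon,h)-\Theta_S(\varepsilon,h^\circ)=\gamma\,\varepsilon^{s-\rho(S)}u_S,\qquad S\in\mathcal S_s .
$$

Do this for both halves of the data, and from now on let $h^\circ$ denote the pair of base points. We obtain data $h^\pm(u)$ that are continuous in $u$ and holomorphic in $|\varepsilon|<c$. For small $\gamma$ they lie within $\eta$ of the base point and in the domain of Lemma 2. Put $u_S=0$ outside $\mathcal S_s$. By construction and by Lemma 1, every $S\ne\emptyset$ satisfies

$$
\theta_S^\pm(\varepsilon,h^\pm(u))=\theta_S^\pm(\varepsilon,h^{\circ\pm})+\gamma\varepsilon^su_S+O(\varepsilon^{s+1}). \tag{10}
$$

Let $\Psi(\theta)=\ln\sum_x\exp\sum_{S\neq\emptyset}\theta_Sx_S$. Then $\ell_\varepsilon=\theta^-_\emptyset+\theta^+_\emptyset+\Psi(\theta^-+\theta^+)$. Consider the mixed difference

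$$
\Delta_\ell(u)=\sum_{b,b'\in\{\pm1\}}bb'\,\ell_\varepsilon\big(h^-(bu),h^+(b'u)\big).
$$

The terms $\theta^\pm_\emptyset$ cancel. The Hessian of $\Psi$ is a covariance matrix, so (10) gives

$$
\Delta_\ell(u)=4\gamma^2\varepsilon^{2s}\,u^\top\Gamma u+O(\varepsilon^{2s+1}),
$$

where $\Gamma$ belongs to the uncoupled posterior at time $t_*$ for the data $h^\circ$. By Lemma 2, $\Delta_\ell(u)$ is holomorphic and bounded by $CN$ on a fixed disc. Cauchy's estimates and Lemma 3 yield, for small real $\varepsilon$,

$$
\Delta_\ell(u)\ge c|u|^2\varepsilon^{2s}-CN|\varepsilon|^{2s+1}. \tag{11}
$$

Now let $z$ be the map in (2). The $d$-skeleton of the cube $[-1,1]^{d_s}$ consists of the points with at least $d_s-d$ coordinates equal to $\pm1$. It is $(d-1)$-connected, and $u\mapsto-u$ acts freely on it. By the Borsuk–Ulam theorem [19, Section 5.3], every continuous odd map from such a space to $\mathbb R^d$ has a zero. Hence there is a $u$ with $|u|^2\ge d_s-d$ and

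$$
z\big(h^-(u),h^+(u)\big)=z\big(h^-(-u),h^+(-u)\big).
$$

For this $u$, (2) says that the same mixed difference of $F$ is at most zero. Therefore $4\sup|F-\ell_\varepsilon|\ge\Delta_\ell(u)$, and (11) proves (3). ∎

### A.4 Proof of Theorem 2: existence and accuracy

**The initial entropy.** Möbius inversion gives $D_{KL}(q_\mu\|\pi)=\sum_{A\neq\emptyset}K_A$. The term $K_A$ vanishes when $q_{\mu,A}$ factorizes over a non-trivial partition of $A$.

Expand $K_A$, for $|A|\ge2$, in the cumulants $\kappa_S$ with $|S|\ge2$, keeping the means as parameters. In every monomial that occurs, the sets $S$ form a connected collection with union $A$. Their levels therefore sum to at least $\rho(A)$. In $D_{KL}(q_\mu\|\pi)-K$, each monomial thus has total level at least $2s+2$, while each factor has level at most $s$. This has two consequences.

1. If $\kappa_S=O(\varepsilon^{\rho(S)})$ for all $S$, then $D_{KL}(q_\mu\|\pi)-K$ is $O(\varepsilon^{2s+2})$, and its gradient is $O(\varepsilon^{s+2})$.
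2. Each monomial has at least three factors, so the two functions agree to second order at product distributions.

Let $q^\circ$ be a positive product distribution. There, $\partial q/\partial\kappa_S=q^\circ\prod_{n\in S}x_n/(2q^\circ_n(x_n))$. Every tangent vector of the closure is therefore of the form $\delta q=q^\circ\sum_{S\in\mathcal S_s}b_S(x_S-\mu_S)$, and then $\delta\mu=\Gamma b$. The difference $D_{KL}(q_\mu\|\pi)-D_{KL}(q_\mu\|q^\circ)$ is affine in $\mu$. The Hessian form is thus $\sum_x(\delta q)^2/q^\circ=b^\top\Gamma b$, which means

$$
\nabla^2K=\Gamma^{-1}\quad\text{at product distributions.} \tag{12}
$$

**The exact action.** For curves $q$ of mass one and arbitrary functions $\phi$, put

$$
\begin{aligned}
\mathcal A^*[q,\phi]=&-D_{KL}(q_0\|\pi)+\sum_i\sum_xq_{t^i}(x)\,h^i\cdot x\\
&+\int_0^T\sum_x\big(q\,e^{-\phi}Ge^{\phi}-\phi\,\dot q\big)(x)\,dt .
\end{aligned}
$$

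Adding a function of time to $\phi$ does not change it. On $(q_\mu,\phi_\lambda)$ it coincides with (4), apart from the initial entropy.

Let $\phi^*=\ln\beta$. Then $\dot\phi^*=-e^{-\phi^*}Ge^{\phi^*}$, $\phi^*_T=0$, and $\phi^*$ drops by $h^i\cdot x$ at $t^i$. Integration by parts gives

$$
\mathcal A^*[q,\phi^*]=\ell_\varepsilon-D_{KL}(q_0\|q_0^*).
$$

Moreover, $q^*$ solves the master equation with rates $R_n(x)e^{\phi^*(x^n)-\phi^*(x)}$, which is stationarity in $\phi$. So $(q^*,\phi^*)$ is a stationary point with value $\ell_\varepsilon$.

**An approximate solution.** Let $\bar\mu$ and $\bar\lambda$ be the moments of $q^*$ and the coefficients of $\phi^*$ indexed by $\mathcal S_s$. By Lemma 1, the differences $q_{\bar\mu}-q^*$ and $\phi_{\bar\lambda}-\phi^*$ are $O(\varepsilon^{s+1})$, as are their time derivatives. The second difference is understood modulo functions of time.

It follows that $(\bar\mu,\bar\lambda)$ satisfies (5) with residual $O(\varepsilon^{s+1})$. For the forward equation, test the posterior master equation against $x_S$. For the backward equation and the initial condition, test

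$$
\dot\phi^*=-e^{-\phi^*}Ge^{\phi^*}\qquad\text{and}\qquad\ln(q_0^*/\pi)=\phi_0^*-\ell_\varepsilon
$$

against $\partial q_\mu/\partial\mu_S$. This measure has mass zero, and its $x_{S'}$-moment is $\mathbf 1[S'=S]$ for $S'\in\mathcal S_s$. The jump and terminal conditions hold exactly. At $\varepsilon=0$ we obtain an exact solution $(\mu^\circ,\lambda^\circ)$.

**Uniform solvability.** Write (5) as

$$
\begin{gathered}
\lambda(t)=\sum_{t^i>t}h^i+\int_t^T\partial_\mu H,\qquad\nabla K(\mu(0))=\lambda(0),\\
\mu(t)=\mu(0)+\int_0^t\partial_\lambda H ,
\end{gathered}
$$

with the supremum norm over times and sets. By locality, these equations define a uniformly bounded holomorphic map near the uncoupled solution.

At $\varepsilon=0$, $\lambda^\circ$ is supported on singletons. Hence $H(\cdot,\lambda^\circ)$ is affine and $\partial_\mu^2H=0$. The linearized system can therefore be solved in three stages. The first is a backward linear equation for $\delta\lambda$. The second finds $\delta\mu(0)$ by multiplying with $\Gamma$, using (12). The third is a forward linear equation for $\delta\mu$.

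All coefficient matrices have bounded absolute row sums, so Grönwall's inequality bounds the inverse uniformly in $N$. The implicit function theorem gives a locally unique solution $(\mu^\varepsilon,\lambda^\varepsilon)$. It is holomorphic in $(\varepsilon,h)$ on a neighborhood of uniform size, and $|F_s|\le CN$ there.

**The error.** By (7), this solution is within $O(\varepsilon^{s+1})$ of $(\bar\mu,\bar\lambda)$. The forward equation gives the same estimate for $\dot\mu^\varepsilon$. Consequently $(q_{\mu^\varepsilon},\dot q_{\mu^\varepsilon},\phi_{\lambda^\varepsilon})$ is within $O(\varepsilon^{s+1})$ of $(q^*,\dot q^*,\phi^*)$, again modulo functions of time in $\phi$. Stationarity gives

$$
\mathcal A^*[q_{\mu^\varepsilon},\phi_{\lambda^\varepsilon}]=\ell_\varepsilon+O(\varepsilon^{2s+2}).
$$

The cumulants of $\mu^\varepsilon(0)$ are $O(\varepsilon^{\rho(S)})$, so replacing the initial entropy by $K$ costs another $O(\varepsilon^{2s+2})$.

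Thus $F_s-\ell_\varepsilon$ has a zero of order at least $2s+2$ at $\varepsilon=0$. By Lemma 2, it is holomorphic and bounded by $CN$ on a disc independent of $N$. The Schwarz lemma gives (6). ∎

### A.5 Proof of Theorem 2: maximum principle and width

Let $(\mu^\circ,\lambda^\circ)$ be the uncoupled solution at the center of the data box. Consider the tube of absolutely continuous paths with $\|\mu(t)-\mu^\circ(t)\|_\infty\le\chi$ for all $t$, where $\chi$ is a small constant chosen below. Take $\varepsilon_0,\eta_0\le c\chi$, so that $(\mu^\varepsilon,\lambda^\varepsilon)$ stays within $\chi/2$ of $(\mu^\circ,\lambda^\circ)$ throughout the box. Infima over $\lambda$ range over bounded measurable functions.

The local marginals of $q_{\mu^\varepsilon}$ are positive, so $H(\mu^\varepsilon,\cdot)$ is convex. By the forward equation, $\inf_\lambda\mathcal A[\mu^\varepsilon,\lambda]=F_s$. It remains to show that no other path in the tube does better.

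Let $\mu^\varepsilon+\nu$ lie in the tube, and let $\sup_t\|\omega(t)\|_\infty\le\chi$. Let $\Xi(t)$ be the matrix $\partial_\lambda\partial_\mu H$ on the uncoupled solution. By locality, the Hessians of $H$ and $K$ differ from their uncoupled values by at most $C\chi$ in Euclidean operator norm. The first variation of $\mathcal A$ vanishes at $(\mu^\varepsilon,\lambda^\varepsilon)$. Using (12), Lemma 3 and $\partial_\mu^2H=0$ on the uncoupled solution, Taylor's formula gives

$$
\begin{aligned}
&\mathcal A[\mu^\varepsilon+\nu,\lambda^\varepsilon+\omega]-F_s\\
&\qquad\le-c|\nu(0)|^2+\int_0^T\Big(\omega\cdot(\Xi\nu-\dot\nu)+C|\omega|^2+C\chi|\nu|^2\Big)dt .
\end{aligned} \tag{13}
$$

For a small constant $b>0$, choose $\omega$ to solve $\dot\omega+\Xi^\top\omega=-b\nu$ with $\omega(T)=0$. Grönwall's inequality gives $\|\omega(t)\|_\infty\le Cb\chi\le\chi$ and $|\omega(t)|\le Cb\|\nu\|_{L^2}$. Integration by parts gives

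$$
\int_0^T\omega\cdot(\Xi\nu-\dot\nu)\,dt=\omega(0)\cdot\nu(0)-b\|\nu\|_{L^2}^2 .
$$

After completing the square in $\nu(0)$, the right-hand side of (13) is at most

$$
-(b-Cb^2-C\chi)\,\|\nu\|_{L^2}^2 .
$$

Choose first $b$ and then $\chi$ small. This expression is then negative unless $\nu=0$.

So $\mu^\varepsilon$ is the unique maximizer of $\inf_\lambda\mathcal A[\mu,\lambda]$ in the tube, and it depends continuously on $h$. The infimum splits into a past and a future part at $t_*$, and the tube is closed under splicing. As in Section 2.2, the map $z(h)=\mu^\varepsilon(t_*)\in\mathbb R^{d_s}$ satisfies (2). ∎

### A.6 Proof of Theorem 3

**Upper bound.** The function $\ln\alpha_t$ solves $\partial_t\ln\alpha=(G^\top\alpha)/\alpha$ and increases by $h^i\cdot x$ at $t^i$. Restrict this equation to the coefficients indexed by $\mathcal S_s\cup\{\emptyset\}$, setting the others to zero, and output $\ln\sum_x\alpha_T(x)$. The constant coefficient does not enter the right-hand side and only accumulates. This is therefore a filter of dimension $d_s$. By Lemma 1, the exact coefficients satisfy the restricted equation up to $O(\varepsilon^{s+1})$. Grönwall's inequality gives the same order for the output, uniformly on the box.

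**Lower bound.** Use Appendix A.3 at level $s+1$. Since $d<d_{s+1}$, the Borsuk–Ulam argument gives a $u$ with $|u|\ge1$ and $z(h^-(u))=z(h^-(-u))$. The difference $F(h^-(u),h^+)-F(h^-(-u),h^+)$ is then independent of $h^+$. By (10), the corresponding difference of $\ell_\varepsilon$ equals

$$
\text{const}+2\gamma\varepsilon^{s+1}\sum_{S\in\mathcal S_{s+1}}u_S\prod_{n\in S}m_n(h^+)+O(\varepsilon^{s+2}),
$$

uniformly in $u$ and $h^+$. Here $m_n(h^+)$ is the uncoupled posterior mean at $t_*$ for the data $(h^{\circ-},h^+)$.

Each $m_n$ depends only on the data of node $n$ and is strictly increasing in its next observation. So the vector $m(h^+)$ ranges over a bounded set with non-empty interior. Oscillation on this set is a norm on the multilinear polynomials without constant term. Since $|u|\ge1$, the oscillation of the displayed expression is $\Omega(|\varepsilon|^{s+1})$. It is also at most $4\sup|F-\ell_\varepsilon|$, which proves the bound. ∎
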